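# APPROXIMATION HELPS COMPUTING MATCHINGS AND MATROID INTERSECTIONS WITH INDEPENDENT UNCERTAIN WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum weight matching in simple graphs and weighted matroid intersection when the nonnegative weights are hidden in "uncertainty intervals" and can be queried at arbitrary costs. The weights are independent and have arbitrary known distributions. Suppose that every upper limit is at most $\gamma$ times the corresponding lower limit. Our main result is a randomized algorithm that always certifies a $(1-\varepsilon)$-approximate solution. Its expected query cost is $O((\gamma/\varepsilon)^2\log(\gamma/\varepsilon))$ times the expected cost of the cheapest certificate for an exact optimum, whatever the size of the instance. Without a bound on $\gamma$, we obtain ratio $O(\varepsilon^{-2}\log(1/\varepsilon))$ for an additive error of $\varepsilon$ times the optimal value under the upper limits. Neither the approximation nor the independence can be dropped: without either one, the ratio is polynomial in the number of edges, even for $\gamma=2$ and uniform costs.

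**Key words.** Explorable Uncertainty, Competitive Analysis, Matching, Matroid Intersection, Randomized Algorithms

**AMS subject classifications.** 68W20, 68W27, 90C27

## 1. Introduction.

A planner who knows the input only up to intervals can often buy the exact values one at a time. She would like to buy little more than what is needed to prove her solution right. For minimum spanning trees, and more generally for matroids, this is possible. Erlebach et al. [7, 8] obtain competitive ratio 2, and Megow, Meißner, and Skutella [14] obtain $1+1/\sqrt2$ by randomization. For matchings, however, no constant ratio is possible [16].

In the last section of their paper, Megow, Meißner, and Skutella give the algorithm an advantage: it may stop with an approximate solution, while the offline optimum must still verify an exact one. They prove that the lower bounds for spanning trees survive this relaxation. We ask whether the same relaxation can carry constant competitive ratios beyond matroids. It cannot do so against an adversary. It does for matchings and matroid intersections when the weights are independent with known distributions and the intervals have bounded relative width.

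**Related work.** The query model goes back to Kahan [10], and Olston and Widom [17] began the study of trade-offs between precision and query cost. Comparing sums of uncertain values forces linear competitive ratios in the adversarial setting [7]. Meißner [16] derives lower bounds of this kind for matching and knapsack.

For stochastic weights, constant ratios are known for problems that compare single values, such as hypergraph orientation [2]. For sums, the closest result is due to Megow and Schlöter [15]. They identify the best of $n$ explicitly listed sets, and its value, with ratio $O(\tau^{-1}\log^2 n)$, where $\tau$ measures how balanced the unknown distributions are. Schlöter [18] compares approximate query sets with exact ones for knapsack, in the offline setting where all values are known.

A related line of research bounds the absolute number of queries. Maehara and Yamaguchi [13] approximate matchings and matroid intersections when every weight attains its upper limit with probability at least $p$. Dughmi, Kalayci, and Patel [6] and Derakhshan, Ghasemi, and Yu [5] construct sparse query sets for elements that exist at random. These bounds depend on $p$, and they do not adapt to the cost of the cheapest certificate.

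**Our contribution.** Let $\Phi$ be the optimal value when all weights are at their upper limits. We consider matchings in simple graphs and intersections of two matroids, with nonnegative independent weights of known distribution and arbitrary query costs. Our algorithm always certifies a solution with additive error at most $\varepsilon\Phi$, and it has competitive ratio $O(\varepsilon^{-2}\log(1/\varepsilon))$ (Theorem 12). If upper and lower limits differ by a factor of at most $\gamma$, this gives a $(1-\varepsilon)$-approximation with ratio $O((\gamma/\varepsilon)^2\log(\gamma/\varepsilon))$ (Corollary 13). To our knowledge, these are the first ratios for these problems that depend neither on the size of the instance nor on the distributions.

In Section 3 we show that both ingredients are needed, already for $\gamma=2$ and uniform costs. On graphs with $m$ edges, exact algorithms have ratio $\Omega(m/\log m)$ for independent weights. For correlated or adversarial weights, any approximation factor better than the trivial one forces ratio $\Omega(m^{1/3})$. We also show that the ratio must grow at least like $1/(\varepsilon\log(1/\varepsilon))$.

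Section 3 also contains our main structural insight. Suppose that no single element is likely to belong to the optimal certificate. Then an average over certificates bounds the error of every solution by one linear function, and it only remains to find enough elements of large weight. Section 4 describes an algorithm that alternates between reaching such a state and searching for these elements. Section 5 provides a sampling lemma, and Section 6 contains the analysis.

We borrow several ideas. Bampis et al. [2] query elements that are likely to be needed. Dividing a query cost by a success probability is the amortization of Kleinberg, Waggoner, and Weyl [12], and the corresponding sampling rule appears in [6]. Our stopping rule uses a result of Kasperski and Zieliński [11].

We do not determine the exact dependence on $\varepsilon$. We also leave open whether a multiplicative guarantee is possible without $\gamma$, and whether a similar result holds for shortest paths.

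## 2. Problem Definition and Notation.

We are given a ground set $E$ with $|E|=m$ and a family $\mathcal F\subseteq 2^E$ of *solutions*. The family consists either of the matchings of a simple graph or of the common independent sets of two matroids. We write $P$ for the convex hull of its incidence vectors and $z(T)=\sum_{e\in T}z_e$.

Each element $e$ has a query cost $c_e$ and an uncertainty interval $A_e$ with limits $0\le L_e\le U_e<\infty$. The interval is either open or a single point. We assume $c_e>0$, since free queries can be made at the start. The weights $w_e\in A_e$ are independent random variables with known distributions. A query to $e$ reveals $w_e$. We seek a solution of large weight, and we set
$$\Phi:=\max_{T\in\mathcal F}U(T).$$

A set $Q\subseteq E$ is *feasible* for a realization $w$ if some solution is optimal for all $w'\in\prod_eA_e$ that agree with $w$ on $Q$. Let $\mathrm{OPT}(w)$ be the minimum cost of such a set. An algorithm is *$\rho$-competitive* if its expected query cost is at most $\rho\cdot\mathbb E[\mathrm{OPT}]$.

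The *state* of an algorithm consists of its queries, their answers, and its random choices so far. A state has *current limits* $\ell\le u$. They equal $w_e$ for queried elements, and $L_e$ and $U_e$ otherwise. An element is *uncertain* if $\ell_e<u_e$. Conditioned on the state, the uncertain elements remain independent with their original distributions. A *sample* is a weight vector drawn from this conditional distribution. Samples cost nothing.

The *regret* of a solution $I$ in a state is
$$\mathrm{reg}(I):=\max_{T\in\mathcal F}\big(u(T\setminus I)-\ell(I\setminus T)\big).$$
It is the supremum of $\max_Tw'(T)-w'(I)$ over all $w'\in\prod_eA_e$ consistent with the state, and one optimization over $\mathcal F$ computes it. An algorithm is *$(1-\varepsilon)$-approximate* if it always returns a solution $I$ with $w'(I)\ge(1-\varepsilon)\max_Tw'(T)$ for all such $w'$. As in [14], only the algorithm may approximate, while $\mathrm{OPT}$ refers to exact optimality.

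A *midpoint solution* is a solution of maximum weight with respect to $\ell+u$.

**Lemma 1** (Kasperski and Zieliński [11]). *A midpoint solution $I$ satisfies $\mathrm{reg}(I)\le2\,\mathrm{reg}(J)$ for all $J\in\mathcal F$.*

*Proof.* We have $\mathrm{reg}(I)\le\mathrm{reg}(J)+u(J\setminus I)-\ell(I\setminus J)$. The choice of $I$ gives $u(J\setminus I)-\ell(I\setminus J)\le u(I\setminus J)-\ell(J\setminus I)\le\mathrm{reg}(J)$. ∎

## 3. Lower Bounds and Structural Insight.

Both lower bounds use the following graph with unit query costs. Take a rooted tree and replace each of its edges by a path of $2d$ edges, called a *chain*. Add an *apex* $o$ adjacent to all leaves.

Tree vertices at odd distance from the root are called *odd*, and each of them has degree two. Its *upper edge*, towards the root, has known weight 2. Its *lower edge* has interval $(2,4)$, and we call the amount by which the weight exceeds 2 its *surplus*.

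The lower edges form a matching $I_0$, whose weight we denote by $D$. For a leaf $b$, obtain $I_b$ from $I_0$ by switching to the upper edges on the path from the root to $b$ and adding $ob$. Then $w(I_b)=D+w_{ob}-\sigma_b$, where $\sigma_b$ is the total surplus on this path.

**Observation 2.** *A matching that avoids $o$ has weight at most $D$. A matching that contains $ob$ either has weight at most $D+w_{ob}-2$, or contains all upper edges on the path to $b$ and has weight at most $w(I_b)$.*

Indeed, every tree edge has exactly one odd endpoint, and the heavier edge at an odd vertex is its lower edge. Leaving an odd vertex exposed loses at least 2. If none is exposed, the edge $ob$ forces the upper edges on the path one after the other.

**Theorem 3.** *For every $d\ge2$ there is a path with $2d+1$ edges, independent weights, and $U\le2L$, on which every $(1-\varepsilon)$-approximate algorithm with $0\le\varepsilon<1/(4d+4)$ has competitive ratio at least $d/(4\ln d)$.*

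*Proof.* Use a single chain with leaf $b$, and give $ob$ the known weight 1. Independently, each lower edge is a *needle* with surplus $3/2$ with probability $p=(\ln d)/d$. Otherwise it has surplus $1/(2d)$. By Observation 2, a query to one needle certifies $I_0$. Thus $\mathbb E[\mathrm{OPT}]\le1+d(1-p)^d\le2$.

Suppose that an algorithm has found no needle and some lower edge is unqueried. If there is no needle, every matching other than $I_b$ misses the optimum by at least $1/2$. If there is exactly one needle, then $I_b$ misses it by at least $1/2$. In both cases the optimum is at most $2d+2$, so the algorithm cannot stop. Its expected cost is at least $\sum_{j=0}^{d-1}(1-p)^j\ge d/(2\ln d)$. ∎

If $U\le2L$, an optimal solution for the weights $L$ is $\frac12$-approximate without any query. For correlated weights, no better factor is possible at a constant ratio.

**Theorem 4.** *Let $\varepsilon<1/2$. There are matching instances with $m$ edges, unit costs, $U\le2L$, and a known correlated distribution of the weights, on which every $(1-\varepsilon)$-approximate algorithm has competitive ratio $\Omega(m^{1/3})$.*

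*Proof.* Use the complete $d$-ary tree of depth two, so that $m=\Theta(d^3)$. Give the $d^2$ apex edges the interval $(B,2B)$ for a sufficiently large $B$.

We first draw a *reference* realization. In each chain, one independently and uniformly chosen lower edge is a needle with surplus 1. The other lower edges have surplus $1/(8d)$. All apex edges have weight $B+\frac14$. To obtain the actual realization, choose a uniformly random leaf $b^*$. Lower the surplus of the two needles on its path to $1/(8d)$, and raise the weight of $ob^*$ to $2B-\frac14$.

Consider querying $ob^*$, the $2d$ lower edges on the path to $b^*$, and the needles of the $2(d-1)$ chains that branch off this path. Then $w(I_{b^*})=D+2B-\frac12$ is certain, and $\sigma_b\ge1$ for every other leaf $b$. By Observation 2 this certifies $I_{b^*}$. Hence $\mathrm{OPT}\le4d$.

An algorithm cannot stop while two apex edges are unqueried and all queried ones have weight $B+\frac14$. Its output omits an unqueried apex edge, which may be the only one of weight $2B-\frac14$. The output then has weight at most $B+1+4m$, which is too small for large $B$.

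It suffices to consider a deterministic algorithm. Run it on the reference realization for $n=\lfloor d^2/10\rfloor$ queries. At most $2n/d$ of the chains at the root receive more than $d/2$ queries. Each of the first $d/2$ queries to a chain finds the needle with conditional probability at most $2/d$. So the run finds at most $4n/d$ needles in chains at the root, in expectation. Every query outside these chains concerns the last chain or the apex edge of just one leaf.

Since $b^*$ is independent of this run, the run queries one of the three modified edges with probability at most $4n/d^2+n/d^2\le\frac12$. Otherwise the algorithm makes the same $n$ queries on the actual realization. Its expected cost is therefore at least $n/2$. ∎

By averaging, Theorem 4 also holds for randomized algorithms against an oblivious adversary. A fixed realization is a product distribution, so independence does not suffice if the distributions are unknown.

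**Structural Insight.** For a realization $w$, let $S=S(w)$ be the lexicographically first optimal solution. Fix all weights other than $w_e$. Then there is a threshold $\tau_e$, possibly infinite, such that $e$ lies in every optimal solution if $w_e>\tau_e$ and in none if $w_e<\tau_e$. We call $e$ *critical* if $L_e<\tau_e<U_e$. This property does not depend on $w_e$.

We work with a fractional version of feasible query sets. For $q\in[0,1]^E$ put
$$\hat w_e:=\begin{cases}L_e+q_e(w_e-L_e)&\text{if }e\in S,\\ U_e-q_e(U_e-w_e)&\text{if }e\notin S.\end{cases}$$
Let $q=q(w)$ be the lexicographically first optimal solution of the linear program
$$\min\{c\cdot q:\ q\in[0,1]^E,\ \ \hat w(S)\ge\hat w(T)\ \text{for all }T\in\mathcal F,\ \ q_e=1\text{ for critical }e\}.\tag{1}$$
Note that $q_e=0$ if $A_e$ is a point. Both $S(w)$ and $q(w)$ refer to the original intervals and do not depend on the state.

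**Lemma 5.** *Every realization satisfies $c\cdot q(w)\le\mathrm{OPT}(w)$.*

*Proof.* Let $Q$ be a feasible set that certifies a solution $S^*$. It contains every critical element $e$, as otherwise moving $w_e$ across $\tau_e$ would leave no common optimal solution.

We have $w(S)=w(S^*)$. If an element of $S\triangle S^*$ with an open interval were outside $Q$, a small change of its weight would make $S$ strictly better than $S^*$. So $S$ and $S^*$ have equal weight in all realizations that agree with $w$ on $Q$, and $Q$ certifies $S$ as well. Letting the unqueried weights tend to $L$ on $S$ and to $U$ elsewhere shows that the incidence vector of $Q$ is feasible for (1). ∎

Now fix a state, and condition all probabilities on it. Let $\mu_e:=\mathbb E[q_e]$. The state is *$\delta$-flat* if $\mu_e\le\delta$ for every uncertain element.

For elements that are not uncertain, we replace $\hat w_e$ by $w_e$. This only raises weights in $S$ and lowers weights outside $S$, so $S$ remains optimal for $\hat w$. Define
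$$W_e:=u_e-\ell_e,\qquad x_e:=\Pr[e\in S],\qquad a_e:=\mathbb E\big[(u_e-\hat w_e)\mathbf 1_{e\in S}\big].$$
Then $x\in P$ and $0\le a_e\le W_ex_e$, so $a(E)\le u\cdot x\le\Phi$. For an uncertain element $e\in S$ we have $u_e-\hat w_e\ge W_e(1-q_e)$ and $\hat w_e\le w_e$. Hence
$$a_e\ge W_e\,\mathbb E\big[(1-q_e)\mathbf 1_{e\in S}\big]\qquad\text{and}\qquad a_e\ge\mathbb E\big[(u_e-w_e)\mathbf 1_{e\in S}\big].\tag{2}$$
Finally, let $\beta_e:=1-a_e/W_e\in[0,1]$ for uncertain elements and $\beta_e:=0$ for the others.

**Lemma 6.** *In a $\delta$-flat state the following hold.*

*(i) $\sum_e\beta_ea_e\le2\delta\Phi$.*

*(ii) Suppose that further queries lead to limits $\ell',u'$, and define the scores $s_e:=u_e-\beta_e(u_e-\ell'_e)$. In the new state, every solution $I$ satisfies*
$$\mathrm{reg}(I)\le u\cdot x+\delta\Phi-s(I).$$

*Proof.* Let $z:=u-a$. Then $z_e-\mathbb E[\hat w_e]=\mathbb E[(u_e-\hat w_e)\mathbf 1_{e\notin S}]\le\delta W_e$. Since $S$ is optimal for $\hat w$, every fixed $T\in\mathcal F$ satisfies
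$$z(T)\le\mathbb E[\hat w(T)]+\delta\Phi\le\mathbb E[\hat w(S)]+\delta\Phi=u\cdot x-a(E)+\delta\Phi.\tag{3}$$
As $x\in P$, the same bound holds for $z\cdot x=u\cdot x-a\cdot x$. This gives $\sum_e(1-x_e)a_e\le\delta\Phi$. By (2), an uncertain element has $a_e\ge W_e(x_e-\delta)$, that is, $\beta_e\le1-x_e+\delta$. Together with $a(E)\le\Phi$, this proves (i).

For (ii), observe that $s_e\le u_e=z_e+a_e$ and $s_e-\ell'_e=(1-\beta_e)(u_e-\ell_e')\le a_e$. For every $T\in\mathcal F$ we get
$$\begin{aligned}u'(T\setminus I)-\ell'(I\setminus T)+s(I)&\le u(T\setminus I)+u(T\cap I)+a(I\setminus T)\\&\le z(T)+a(E).\end{aligned}$$
By (3), the right-hand side is at most $u\cdot x+\delta\Phi$. ∎

Thus, in a flat state, it is enough to find a solution whose score is close to $u\cdot x$. We do not have to find $S(w)$ or its certificate.

## 4. The Algorithm.

We first assign a price to the search for heavy elements. Call $e$ *wanted* in a realization $w$ if $e\in S(w)$ and $q_e(w)\ge\frac12$. Let $p_e(w)$ be the probability that $e\in S$ when $w_e$ is redrawn from its original distribution and all other weights are kept. It does not depend on $w_e$, and it is almost surely positive when $e\in S(w)$. The *price* of $w$ is
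$$Y(w):=\sum_{e\text{ wanted in }w}\frac{c_e}{p_e(w)}.$$
Like $q(w)$, the price does not depend on the state. Independence implies that the offline optimum pays for it.

**Lemma 7.** *In every state, each uncertain element satisfies $\mathbb E[\mathbf 1_{e\text{ wanted}}/p_e]\le2\mu_e$. In particular, $\mathbb E[Y]\le2\,\mathbb E[\mathrm{OPT}]$ in the initial state.*

*Proof.* Condition on all weights other than $w_e$. If $e$ is critical, then $q_e=1$, and $e$ is wanted with probability $p_e$. If $e$ is not critical, then $p_e\in\{0,1\}$, and $\mathbf 1_{e\text{ wanted}}/p_e\le2q_e$, where $0/0$ is read as 0. The second claim follows from Lemma 5. ∎

Given $\varepsilon\in(0,\frac12]$, we use the parameters
$$k:=\lceil128/\varepsilon\rceil,\qquad K:=k^2,\qquad\delta:=\frac1{4K}.$$
The algorithm works with budgets $t_i:=2^i\min_ec_e$ for $i=0,\dots,R$, where $R\ge1$ is minimal with $t_R\ge c(E)$. Let $M:=m+R$ and $N:=\lceil(8/\delta)\ln(8M)\rceil$.

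**Algorithm 1** CERTIFY

```
Output: A solution with regret at most εΦ.
1: for i = 0 to R do
2:     Compute a midpoint solution I. If reg(I) ≤ εΦ, return I.
3:     If i = R, query all uncertain elements and return an optimal solution.
4:     Run FLATTEN and then SEARCH(t_i).
```

**Algorithm 2** FLATTEN

```
1: Draw N samples from the current state.
2: If q_e has average at least δ/2 over the samples for some uncertain e,
   query one such element and go to Line 1. Otherwise stop.
```

**Algorithm 3** SEARCH(t)

```
1: for each uncertain element e, in 2K independent trials, do
2:     Draw a sample w'. If p_e(w') = 0, end this trial.
3:     Redraw w'_e from its distribution conditioned on e ∈ S(w').
4:     If e is wanted in w' and Y(w') ≤ t, mark e.
5: Query all marked elements.
```

CERTIFY always returns a solution of regret at most $\varepsilon\Phi$. The budget keeps SEARCH from paying in every iteration for rare realizations of very high price.

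**Lemma 8.** *From any state, FLATTEN ends in a $\delta$-flat state with probability at least $7/8$. The expected total cost of all its calls is at most $(24/\delta)\,\mathbb E[\mathrm{OPT}]$.*

*Proof.* Call one execution of Lines 1 and 2 a *step*. One call has at most $m+1\le M$ steps, and all calls together have at most $M$ steps. If some uncertain element has $\mu_e>\delta$, then by the Chernoff bound the step ends the call with probability at most $\exp(-N\delta/8)\le1/(8M)$. This proves the first claim.

Given the state, the samples are independent of the actual weights. Consider the queries to elements that have $\mu_e\ge\delta/12$ at the time of the query. Each costs at most $12/\delta$ times the conditional expectation of $c_eq_e(w)$. No element is queried twice, so their expected total cost is at most $(12/\delta)\,\mathbb E[c\cdot q]$.

If $\mu_e<\delta/12$, the Chernoff bound shows that a given step queries $e$ with probability at most
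$$\Big(\frac{6\mu_e}{\delta}\Big)^{N\delta/2}\le\frac{12\mu_e}{\delta}\,2^{-N\delta/2}\le\frac{12\mu_e}{\delta M}.$$
Such queries have expected cost at most $12\,\mathbb E[c\cdot q]/(\delta M)$ in each of the at most $M$ steps. Lemma 5 completes the proof. ∎

## 5. Sampling in Matroid and Matching Polytopes.

We need that a point of $P$ stays almost feasible under small independent perturbations. Call a random vector $v\ge0$ a *perturbation* of $x$ if its coordinates are independent, $\mathbb E[v]=x$, and each coordinate ranges over an interval of length at most $1/K$.

The next lemma is a variant of the bound of Chekuri, Song, and Zhang [4] for unions of copies of a matroid; see also [3]. We give a direct proof of the form we need.

**Lemma 9.** *Let $x$ lie in the independent set polytope $P'$ of a matroid, let $v$ be a perturbation of $x$, and let $u\ge0$. There is a random vector $v'\in P'$ with $v'\le v$ and $\mathbb E[u\cdot(v-v')]\le(2/k)\,u\cdot x$.*

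*Proof.* Let $r$ be the rank function. For $\theta\ge1$ let
$$h(\theta):=\max_{X\subseteq E}\big(v(X)-\theta r(X)\big)\ge0,$$
and let $X_\theta(v)$ be the union of all maximizers. By submodularity it is itself a maximizer, and it is a flat because $v\ge0$.

Let $\theta\ge1+1/K$, and obtain $\tilde v$ from $v$ by redrawing one coordinate $e$. We claim that $e\in X:=X_\theta(v)$ implies $e\in Z:=X_{\theta-1/K}(\tilde v)$. Otherwise $\Delta:=r(X\cup Z)-r(Z)\ge1$, since $Z$ is a flat. Comparing $X$ with $X\cap Z$ gives
$$v(X\setminus Z)\ge\theta\big(r(X)-r(X\cap Z)\big)\ge\theta\Delta.$$
Therefore $\tilde v(X\setminus Z)\ge\theta\Delta-1/K\ge(\theta-1/K)\Delta$. Then $X\cup Z$ is a maximizer for $\tilde v$ and $\theta-1/K$, contradicting the definition of $Z$.

The vector $\tilde v$ is independent of $v_e$ and has the distribution of $v$. Writing $X_\theta$ for $X_\theta(v)$, the claim yields $\mathbb E[v_e\mathbf 1_{e\in X_\theta}]\le x_e\Pr[e\in X_{\theta-1/K}]$. We sum over $e$ and use $x\in P'$ to get $\mathbb E[v(X_\theta)]\le\mathbb E[r(X_{\theta-1/K})]$. Consequently,
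$$\mathbb E[h(\theta)]\le\mathbb E[r(X_{\theta-1/K})]-\mathbb E[r(X_\theta)].$$
Add these inequalities for $\theta=1+j/K$ with $j=1,\dots,k$. Since $h$ is nonincreasing and $r(X_1)\le v(E)$, we obtain $k\,\mathbb E[h(1+1/k)]\le x(E)$. Moreover, $h(1)\le h(1+1/k)+r(X_1)/k$. Hence
$$\mathbb E[h(1)]\le2x(E)/k.\tag{4}$$

Let $h_D$ denote the function $h$ for the restriction of the matroid to a set $D$. The set $\{v'\in P':v'\le v\}$ is a polymatroid in which $D$ has rank $\min_{X\subseteq D}(r(X)+v(D\setminus X))=v(D)-h_D(1)$; see [19]. The greedy algorithm finds a vector $v'$ that attains this rank on all the sets $D_\lambda=\{e:u_e>\lambda\}$. Thus $u\cdot(v-v')=\int_0^\infty h_{D_\lambda}(1)\,d\lambda$. Applying (4) to each $D_\lambda$ proves the lemma. ∎

The treatment of odd sets in the next proof is standard in stochastic matching; compare [1].

**Lemma 10.** *Let $v$ be a perturbation of $x\in P$, and let $u\ge0$. There is a random vector $v'\in P$ with $v'\le v$ and $\mathbb E[u\cdot(v-v')]\le(5/k)\,u\cdot x$.*

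*Proof.* We use Edmonds' descriptions of $P$; see [19]. For two matroids, $P$ is the intersection of their polytopes. Apply Lemma 9 to both and take the coordinatewise minimum. The expected loss is at most $(4/k)\,u\cdot x$.

For matchings, $P$ consists of the nonnegative vectors with total at most 1 at every vertex and total at most $j$ inside every set of $2j+1$ vertices. At each vertex, apply Lemma 9 to the uniform matroid of rank one on the incident edges. For each edge, take the smaller of its two values. The resulting vector $v''\le v$ satisfies the vertex constraints, and the expected loss is again at most $(4/k)\,u\cdot x$.

Consider a set of $2j+1$ vertices. By the vertex constraints, the total of $v''$ inside it is at most $j+\frac12$. The graph is simple and $v_e\le x_e+1/K$, so the total is also at most $j+j(2j+1)/K$. The first bound is at most $(1+1/k)j$ if $2j\ge k$, and the second is at most $(1+1/k)j$ otherwise. Hence $v':=v''/(1+1/k)$ lies in $P$. The scaling loses at most $u\cdot x/k$ in expectation. ∎

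## 6. The Competitive Ratio.

We first show that SEARCH makes the regret small if the state is flat and the budget is large enough.

**Lemma 11.** *Suppose that SEARCH$(t)$ starts in a $\delta$-flat state in which $\Pr[Y>t]\le1/k$. Then, with probability at least $7/8$, every midpoint solution of the resulting state has regret at most $\varepsilon\Phi$.*

*Proof.* We condition on the starting state and use the notation of Lemma 6. For an uncertain element $e$, let $w_{-e}$ denote the other weights and set
$$g_e(w_{-e}):=\frac{\Pr[e\text{ wanted},\ Y\le t\mid w_{-e}]}{p_e}\in[0,1],$$
with $g_e:=0$ if $p_e=0$. One trial marks $e$ with probability $\pi_e:=\mathbb E[g_e]$. Lemma 7 gives $K\pi_e\le2K\delta=\frac12$. So $e$ is marked with probability
$$\rho_e:=1-(1-\pi_e)^{2K}\ge K\pi_e.$$

For a value $\omega\in A_e$, define
$$y_e(\omega):=\mathbb E\big[g_e(w_{-e})\,\mathbf 1_{e\in S(\omega,w_{-e})}\big]\le\pi_e.$$
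Let $\xi_e:=y_e(w_e)/\rho_e$ if $e$ is marked, and $\xi_e:=0$ for all other elements. Then $0\le\xi_e\le1/K$. The variables $\xi_e$ are independent, because $\xi_e$ depends only on the trials for $e$ and on the actual weight $w_e$. Since $w_e$ is independent of $w_{-e}$, an uncertain element satisfies
$$\bar y_e:=\mathbb E[\xi_e]=\mathbb E[g_ep_e]=\Pr[e\text{ wanted},\ Y\le t]\le x_e$$
and, by (2),
$$\mathbb E[\xi_e(u_e-w_e)]=\mathbb E\big[g_e\mathbf 1_{e\in S}(u_e-w_e)\big]\le a_e.\tag{5}$$
The first inequality in (2) gives $W_e\Pr[e\in S,\ q_e<\frac12]\le2a_e$. Therefore
$$W_e(x_e-\bar y_e)\le2a_e+W_e\Pr[e\in S,\ Y>t].\tag{6}$$

Set $\bar y_e:=0$ for elements that are not uncertain. Then $v:=x-\bar y+\xi$ is a perturbation of $x$. Let $s$ be the scores after SEARCH. We always have $u_e-s_e\le\beta_eW_e$. If $\xi_e>0$, then $e$ has been queried and $u_e-s_e=\beta_e(u_e-w_e)$. By (5), (6), and Lemma 6(i),
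$$\mathbb E[(u-s)\cdot v]\le3\sum_e\beta_ea_e+\mathbb E\big[W(S)\mathbf 1_{Y>t}\big]\le6\delta\Phi+\Phi/k.$$

Take $v'\in P$ from Lemma 10. As $0\le s\le u$,
$$\max_{I\in\mathcal F}s(I)\ge s\cdot v'\ge u\cdot v-(u-s)\cdot v-u\cdot(v-v').$$
The right-hand side has expectation at least $u\cdot x-6\delta\Phi-6\Phi/k$. Now Lemma 6(ii) yields
$$\mathbb E\Big[\min_{I\in\mathcal F}\mathrm{reg}(I)\Big]\le7\delta\Phi+6\Phi/k\le8\Phi/k.$$
Regret is nonnegative. By Markov's inequality, the minimum is at most $64\Phi/k\le\varepsilon\Phi/2$ with probability at least $7/8$. Lemma 1 finishes the proof. ∎

**Theorem 12.** *Consider matchings in a simple graph or common independent sets of two matroids, with arbitrary query costs and nonnegative independent weights of known distribution. For every $\varepsilon\in(0,\frac12]$, CERTIFY always returns a solution of regret at most $\varepsilon\Phi$, and it is $O(\varepsilon^{-2}\log(1/\varepsilon))$-competitive.*

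*Proof.* Only the cost remains to be bounded. We may assume that the first test in Line 2 fails. By Lemma 1, no solution then has regret zero in the initial state, so $\mathrm{OPT}(w)\ge t_0$ for all $w$.

Let $Z_i$ be the event that iteration $i$ is reached and its test fails, and let $\alpha_i:=\Pr[Z_i]$. The event $Z_{i+1}$ requires $Z_i$ and one of the following.

- FLATTEN ends in a state that is not $\delta$-flat. By Lemma 8, this has probability at most $\alpha_i/8$.
- FLATTEN ends in a state in which $Y>t_i$ has conditional probability above $1/k$. By Markov's inequality, this has probability at most $k\Pr[Y>t_i]$.
- Lemma 11 applies, but the next test fails. This has probability at most $\alpha_i/8$.

Hence $\alpha_{i+1}t_{i+1}\le\frac12\alpha_it_i+2k\,t_i\Pr[Y>t_i]$. The budgets below $Y$ add up to at most $2Y$. Summing over $i$ and using Lemma 7, we obtain
$$\sum_{i=0}^R\alpha_it_i\le2t_0+8k\,\mathbb E[Y]\le18k\,\mathbb E[\mathrm{OPT}].\tag{7}$$
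In particular, Line 3 has expected cost at most $\alpha_Rt_R\le18k\,\mathbb E[\mathrm{OPT}]$.

In any state, flat or not, a trial of SEARCH$(t)$ marks $e$ with probability $\mathbb E[\mathbf 1_{e\text{ wanted},\,Y\le t}/p_e]$, conditioned on that state. So the call has conditional expected cost at most $2K\,\mathbb E[Y\mathbf 1_{Y\le t}]$. All calls together have expected cost at most
$$2K\,\mathbb E\Big[\sum_{i<R}\mathbf 1_{Z_i}\,Y\,\mathbf 1_{Y\le t_i}\Big].$$
At most $1+\log_2k$ indices satisfy $Y\le t_i<kY$, and each contributes at most $Y$. Every other index contributes at most $\mathbf 1_{Z_i}t_i/k$. By (7) and Lemma 7, the expected cost of SEARCH is at most $K(40+4\log_2k)\,\mathbb E[\mathrm{OPT}]$.

Finally, FLATTEN has expected cost at most $96K\,\mathbb E[\mathrm{OPT}]$ by Lemma 8. The three bounds add up to $O(k^2\log k)\,\mathbb E[\mathrm{OPT}]$. ∎

**Corollary 13.** *In the setting of Theorem 12, let $\gamma\ge1$ and run CERTIFY with parameter $\varepsilon/\gamma$. This algorithm is $O((\gamma/\varepsilon)^2\log(\gamma/\varepsilon))$-competitive, and the following hold.*

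*(i) If $U_e\le\gamma L_e$ for all $e$, it is $(1-\varepsilon)$-approximate.*

*(ii) If only $U_e\le\gamma\,\mathbb E[w_e]$ for all $e$, the expected weight of its solution is at least $1-\varepsilon$ times the expected optimal weight.*

*Proof.* The regret is at most $\varepsilon\Phi/\gamma$. A solution attaining $\Phi$ has weight at least $\Phi/\gamma$, for every realization in case (i) and in expectation in case (ii). ∎

Case (ii) includes uniform distributions on arbitrary nonnegative intervals, with $\gamma=2$.

**Running time.** The algorithm never computes an optimal query set. Assume that the matroids are given by independence oracles and that all numbers involved are rationals of polynomial length. Assume also that, for each distribution, we can evaluate tail probabilities and sample from tails in polynomial time.

The solution $S(w)$ and the thresholds $\tau_e$ are found by optimizing over $\mathcal F$, and $p_e(w)$ is a tail probability. Separation for (1) is another optimization over $\mathcal F$, so the ellipsoid method computes $q(w)$ [9]. The number of samples is polynomial in $m$, $R$, and $1/\varepsilon$, and $R$ is at most linear in the encoding length of the costs. Under these assumptions, CERTIFY runs in time polynomial in the input size and $1/\varepsilon$.
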